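# A Short Proof of Torpid Mixing of the Wang–Swendsen–Kotecký Algorithm on Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The Wang–Swendsen–Kotecký (WSK) algorithm is a Markov chain for sampling the proper $k$-colorings of a graph. Łuczak and Vigoda showed that it can take exponential time to mix on bipartite graphs of maximum degree $\Delta$ when $3\le k<\frac{\Delta}{20\log\Delta}$. We give a short, self-contained proof, consisting of one union bound and one counting argument. Whenever $3\le k\le\frac{\Delta}{15\log\Delta}$ and $n$ is a positive multiple of $\Delta$, it gives a $\Delta$-regular bipartite graph on $2n$ vertices on which the mixing time is at least $e^{n/(10k)}/(4k^2)$.

*Keywords:* Markov chain Monte Carlo, graph coloring, Kempe chains, torpid mixing

## 1 Introduction

Let $\Omega$ be the set of proper colorings of a graph $G$ with colors $1,\dots,k$. A common way to sample from $\Omega$ is to run a Markov chain that converges to the uniform distribution. Such a chain is *torpidly mixing* on a family of graphs if the time it needs is exponential in a positive power of the number of vertices.

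For $\sigma\in\Omega$ and colors $a\ne b$, write $G_\sigma(a,b)$ for the subgraph induced by the vertices colored $a$ or $b$. A *flip* exchanges $a$ and $b$ on a union of components of $G_\sigma(a,b)$, and so produces another proper coloring. The WSK algorithm [11] is used in two forms.

- Pick a vertex $v$ and a color $c$ uniformly. If $c\neq\sigma(v)$, flip the component of $v$ in $G_\sigma(\sigma(v),c)$.
- Pick two distinct colors $a,b$ uniformly, and flip each component of $G_\sigma(a,b)$ independently with probability $1/2$.

Both chains have symmetric transition matrices, and both are ergodic on bipartite graphs (see [3]). The main theorem of Łuczak and Vigoda, stated for the first form, shows that they need not be fast there. All logarithms are natural.

**THEOREM 1.1** (Łuczak and Vigoda [8])
*If $3\le k<\frac{\Delta}{20\log\Delta}$, then the WSK algorithm with $k$ colors mixes torpidly on some family of bipartite graphs of maximum degree $\Delta$.*

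Later lower bounds for bipartite graphs include those of Balasubramanian and Subramanian [2], Galvin [5], and Li, Liu, Wang and Yang [7], the last of which covers all $3\le k<\Delta$. They limit the number of vertices recolored in one step, so they do not apply to the WSK algorithm. Galanis, Guo, He, Štefankovič and Vigoda [4] proved that approximately counting the $k$-colorings of bipartite graphs is NP-hard for $3\le k<\Delta$. That result excludes rapid mixing only under a complexity assumption. On the positive side, the second form of the algorithm mixes rapidly on chordal graphs and, for $k\ge3$, on outerplanar graphs [10].

In this note we give a simpler proof of Theorem 1.1, in the following slightly stronger form.

**THEOREM 1.2**
*Let $k$ and $\Delta$ be integers with $3\le k\le\frac{\Delta}{15\log\Delta}$, and let $n$ be a positive multiple of $\Delta$. There is a $\Delta$-regular bipartite graph $G(\Delta,n)$, with $n$ vertices on each side and not depending on $k$, on which both forms of the WSK algorithm with $k$ colors have mixing time at least*
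$$\frac{e^{n/(10k)}}{4k^2}.$$

The bottleneck we use is that of [8]: the set of colorings that are almost constant on one side of a random bipartite graph. We also take from [8] the two reasons why a vertex on the other side may lose an available color. Its neighbors may have different colors, or two of them may be separated by a flip.

The proof in [8] uses two expansion properties and divides the boundary of the bottleneck into three classes. These are treated by a direct count, a Chernoff bound and an analysis of a giant two-colored component. The new step here is to certify every exit from the bottleneck, however large the flip, by two small sets of one fixed size. A single count then covers the whole boundary. It needs only one expansion property, which we prove in full.

## 2 Background

Let $P$ be a symmetric transition matrix on a finite set $\Omega$, so that the uniform distribution $\pi$ is stationary. The *mixing time* $\tau$ is the least $t$ such that $P^t(i,\cdot)$ is within total variation distance $1/4$ of $\pi$ for every $i\in\Omega$. It is infinite if there is no such $t$. (The threshold $1/(2e)$ used in [8] can only increase $\tau$.)

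For $S\subset\Omega$ put $\overline S=\Omega\setminus S$, and let $\partial S$ be the set of states in $S$ from which $\overline S$ can be reached in one step. We need the standard conductance bound (see [6, Theorem 7.4]), and include its proof.

**THEOREM 2.1**
*If $P$ is symmetric and $S,\overline S$ are non-empty, then*
$$\tau\ge\frac{\min\{|S|,|\overline S|\}}{4|\partial S|}.$$

*Proof.* Let $T$ be the smaller of $S$ and $\overline S$, and start the chain from the uniform distribution on $T$. The columns of $P$ sum to $1$, so no state ever has probability above $1/|T|$. By symmetry, any given step leads from $T$ to $\overline T$ with probability at most
$$\frac1{|T|}\sum_{i\in S,\ j\in\overline S}P(i,j)\le\frac{|\partial S|}{|T|}.$$
At time $\tau$ the chain is in $\overline T$ with probability at least $\pi(\overline T)-1/4\ge1/4$. Hence $\tau|\partial S|/|T|\ge1/4$. □

## 3 Proofs

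Fix $k,\Delta,n$ as in Theorem 1.2, and put $s=3n/\Delta$. The hypothesis gives $\Delta\ge8k$, and hence $s\le n/3$. It also gives
$$\binom ns\le\Big(\frac{e\Delta}{3}\Big)^s\le\Delta^s\le e^{n/(5k)}.\tag{1}$$

Let $G=G(\Delta,n)$ be a $\Delta$-regular bipartite graph, with sides $L$ and $R$ of size $n$, such that

**(A)** every set of $s$ vertices of $L$ has at least $3n/4$ neighbors.

To find one, split $L$ into $\Delta$ equal blocks $L_i$ and $R$ into $\Delta$ equal blocks $R_j$. Join each $L_i$ to each $R_j$ by an independent, uniformly random perfect matching. The resulting graph is simple and $\Delta$-regular. (It is a random lift [1] of $K_{\Delta,\Delta}$, and the argument that follows is the usual union bound for expanders [9].)

If (A) fails, then some $Y\subseteq L$ of size $s$ has no edge to some $Z\subseteq R$ of size at least $n/4$. Fix sets $Y,Z$ of these sizes. The numbers $z_j=|Z\cap R_j|/|R_j|$ have average at least $1/4$. By the AM–GM inequality, the probability that no edge joins $Y$ to $Z$ is at most
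$$\prod_{i,j}(1-z_j)^{|Y\cap L_i|}=\prod_j(1-z_j)^s\le(3/4)^{\Delta s}=(27/64)^n.$$
By (1), property (A) fails with probability at most
$$\binom ns2^n\Big(\frac{27}{64}\Big)^n\le\Big(\frac{27}{32}\,e^{1/15}\Big)^n<1,$$
so $G$ exists.

*Proof of Theorem 1.2.* Let $S$ be the set of colorings in which some color appears on more than $n-s$ vertices of $L$.

Giving all of $L$ the color $k$, and coloring $R$ freely with the other colors, shows that $|S|\ge(k-1)^n$. To get colorings in $\overline S$, give all of $R$ the color $k$. Then color $L$ with the other colors so that each of $s$ fixed disjoint pairs receives two different colors. Thus
$$\min\{|S|,|\overline S|\}\ge(k-1)^{n-s}(k-2)^s\ge2^{-s}(k-1)^n.\tag{2}$$

It remains to count $\partial S$. Fix an ordering of $L$. For each $\sigma\in\partial S$, choose a flip that takes $\sigma$ to some $\sigma'\notin S$, and let $K$ be the flipped set. Let $a$ be the most frequent color of $\sigma$ on $L$, and let $A$ be the set of vertices of $L$ with that color. Then $|A|>n-s\ge2s$. The flip must exchange $a$ with another color $b$, since otherwise $\sigma'\in S$. We choose two sets of size $s$.

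- One of $A\cap K$ and $A\setminus K$ contains at least $s$ of the first $2s$ vertices of $A$. Call this part $B$, and let $X\subseteq B$ consist of $s$ such vertices.
- The set $B$ is monochromatic in $\sigma'\notin S$, so $|L\setminus B|\ge s>|L\setminus A|$. Hence there is a set $Y$ of size $s$ with $L\setminus A\subseteq Y\subseteq L\setminus B$.

Call $(a,b,Y,\sigma|_Y,X)$ the *record* of $\sigma$. Every vertex of $L\setminus Y$ has color $a$, so $a$, $Y$ and $\sigma|_Y$ determine $\sigma|_L$. In particular they determine $A$, which leaves at most $2^{2s}$ choices for $X$. The number of records is therefore at most $k^2\binom ns(4k)^s$.

Now fix a record, and consider the colorings $\sigma\in\partial S$ that have it. Since $\sigma|_L$ is known, each vertex of $R$ has at most $k-1$ possible colors. We claim that a vertex $w$ adjacent to some $x\in X$ and some $y\in Y$ has at most $k-2$. Its neighbor $x$ excludes the color $a$. If $y\notin A$, then $\sigma(y)$ is a second excluded color. If $y\in A$, then $y\in A\setminus B$, so exactly one of $x,y$ lies in $K$. In that case $b$ is excluded, because $\sigma(w)=b$ would put $x$ and $y$ in the same component of $G_\sigma(a,b)$. In both cases the two excluded colors can be read from the record, which proves the claim.

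By (A), the sets $X$ and $Y$ have at least $n/2$ common neighbors. Therefore
$$|\partial S|\le k^2\binom ns(4k)^s\,(k-1)^n\Big(\frac{k-2}{k-1}\Big)^{n/2}.\tag{3}$$
The last factor is at most $e^{-n/(2k)}$. Substituting (2) and (3) into Theorem 2.1, and using $8k\le\Delta$ and (1), we obtain
$$\tau\ge\frac{e^{n/(2k)}}{4k^2\binom ns(8k)^s}\ge\frac{e^{n/(2k)}}{4k^2\Delta^{2s}}\ge\frac{e^{n/(10k)}}{4k^2}.\qquad\square$$

Theorem 1.1 follows by fixing $k$ and $\Delta$ and letting $n$ grow. The two remarks below are not needed for either theorem.

*Remark 1.* Any $n\ge2\Delta$ can be written as $n_1+n_2$, where $n_1$ is a positive multiple of $\Delta$ and $\Delta\le n_2<2\Delta$. Take the disjoint union of $G(\Delta,n_1)$ and any $\Delta$-regular bipartite graph with $n_2$ vertices on each side. This multiplies the bounds (2) and (3) for $G(\Delta,n_1)$ by the same factor, so $\tau\ge e^{n_1/(10k)}/(4k^2)$. Thus examples exist for all large $n$.

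*Remark 2.* The graphs in [8] have degree $\Delta=\lfloor20k\log k\rfloor\ge65$, which is smaller than Theorem 1.1 requires. With more arithmetic, our proof also reaches this degree for every $k\ge3$. Take $n$ divisible by $9\Delta$, keep $s=3n/\Delta$, and replace $3n/4$ by $7n/9$ in (A). The failure probability is now at most
$$\binom ns\binom n{2n/9}(7/9)^{3n}\le e^{(0.19+0.53-0.75)n}<1.$$
The exponent $n/2$ in (3) becomes $5n/9$. The first inequalities in (1) and (2) then give $\tau\ge e^{\lambda s}/(4k^2)$, where
$$\begin{aligned}\lambda&=\Big(\frac{5\Delta}{27}-1\Big)\log\frac{k-1}{k-2}-\log\frac{4ek\Delta}{3}\\&\ge\big(1.7\log k-\log\log k-4.29\big)+\frac{5.55\log k-1.2}{k-1.5}.\end{aligned}$$
Here we used $\log\frac{k-1}{k-2}\ge\frac1{k-1.5}$. Both summands in the last line are positive for $k\ge25$. For $3\le k\le24$, direct evaluation shows that their sum exceeds $0.09$, with the minimum at $k=7$. So $\lambda>0$, and the mixing time is again exponential in $n$.
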